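# Efficient Relevant Sets From Local Monotonicity: A Tight Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-relevant set is a set of features whose values yield a given prediction with probability at least $\delta$. Smallest $\delta$-relevant sets are inapproximable even for decision trees, a fact commonly attributed to the non-monotonicity of their definition. The monotone relaxation based on joint probabilities is tractable, but it gives no guarantee on precision.

This paper determines how much monotonicity is needed. Suppose that a tree with $L$ leaves has a set of $k$ features whose precision stays slightly above $\delta$ when any $r$ further features are fixed. The paper shows that a radius $r=O(k\log L)$ suffices to find a $\delta$-relevant set of size $O(k\log L)$ in polynomial time. A single algorithm thus competes with every monotone relaxation that guarantees precision. It extends to random forests and boosted trees with a margin.

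The bound is tight. For $r=k(\log L)^{1-\varepsilon}$, it is quasi-NP-hard to do better than fixing almost all features. Moreover, the logarithmic loss in size and the slack in precision are both needed, and model-agnostic explainers require exponentially many queries to obtain a comparable guarantee.

## 1 Introduction

PI-explanations [19] are rigorous, but they can be too long to be useful. The $\delta$-relevant sets of Wäldchen et al. [21] trade certainty for brevity: fixing their features must yield the prediction with probability at least $\delta$. This probability is called the precision of the set.

Izza, Ignatiev, Narodytska, Cooper and Marques-Silva [14] asked when such sets can be computed efficiently. They conjectured that the problem is NP-hard already for decision trees (DTs), and pointed to a likely cause: fixing one more feature can lower the precision. They therefore introduced I$\delta$-relevant sets, which bound a joint probability instead of a conditional one. This notion is monotone, has a hitting set duality, and admits a polynomial-time algorithm. However, it does not bound the precision. The conjecture was later confirmed [1], and Kozachinskiy [15] ruled out essentially any approximation of the minimum size.

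Two questions remain. Can monotonicity be exploited without giving up precision? If so, how much of it is required?

This paper answers both. Call a set *stable with radius $r$* if it remains precise after any $r$ further features are fixed. Every monotone definition that guarantees precision accepts only sets that are stable with every radius. Let $m$ be the number of features and $L$ the number of leaves. The results are the following.

First, the paper proves a duality between relevant sets and fractional packings of tree paths (Proposition 4). This gives a deterministic polynomial-time algorithm for DTs whose output is always $\delta$-relevant. If some $k$ features are stable with error $(1-\gamma)(1-\delta)$ and radius $B=\lceil 2k\ln L/\gamma\rceil$, then the output has at most $B$ features (Proposition 5). This holds for every instance, although stability is itself hard to test.

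Second, the paper extends the algorithm to tree ensembles with margin $\rho$, where the size is $O(k\log L/(\gamma\rho))$, and to arbitrary classifiers when precision is measured on a dataset (Propositions 6–8).

Third, the paper shows that $k\log L$ is a threshold for the radius (Proposition 9). With radius $k(\log L)^{1-\varepsilon}$, it is quasi-NP-hard to find a relevant set with fewer than $m-m^{\varepsilon}$ features. This strengthens the theorem of [15]. With unbounded radius, size $k(\log L)^{1-\varepsilon}$ remains out of reach.

Fourth, the paper shows that the slack $\gamma$ cannot be removed, and that no efficient model-agnostic explainer, Anchor [18] included, has a comparable guarantee (Propositions 10 and 11).

**Related work.** For $\delta=1$, explanations of DTs are hitting sets, so the greedy algorithm gives a logarithmic approximation [2]. For $\delta<1$, locally minimal sets can be computed in polynomial time [13], with no guarantee on their size. The guarantees of Bounia and Koriche [6] depend on the curvature of the error function. Blanc, Lange and Tan [5] obtain, for most instances under the uniform distribution, explanations of size polynomial in the certificate complexity of the whole classifier. Linear models are treated in [20]. Bassan, Huang and Katz [3] exploit the monotonicity of global explanations, and prove that local ones are inapproximable on datasets. To our knowledge, no logarithmic guarantee against a benchmark with nonzero conditional error was known for general DTs.

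Stability with a radius was introduced by Xue, Alur and Wong [22] for masked inputs. They certify it by smoothing the model, and do not bound the size of explanations. Here its probabilistic analogue serves as a benchmark. The algorithm adapts the reweighting method of Littlestone [16], Clarkson [9], and Brönnimann and Goodrich [7]. That method needs sets that the optimum is known to hit. In our setting no individual path has to be hit, and Proposition 2 supplies the replacement. The hardness proof uses a theorem of Chan [8], extractors as samplers [10, 23], and the conjunction blocks and padding of [15, 21].

**Organization.** Section 2 fixes notation and Section 3 defines stable sets. Section 4 proves the duality result, and Section 5 derives the algorithms. Section 6 states the lower bounds, which are proved in the supplementary material. Section 7 concludes.

## 2 Preliminaries

**Classification problems & relevant sets.** The features $\mathcal F=\{1,\dots,m\}$, $m\ge2$, have finite domains whose product is $\mathbb F$. We fix a classifier $\kappa$ on $\mathbb F$ and an instance $\mathbf v$ with $\kappa(\mathbf v)=c$. For $S\subseteq\mathcal F$, the point $\mathbf x^S$ equals $\mathbf v$ on $S$ and $\mathbf x$ elsewhere. Given a distribution of $\mathbf x$, the *error* of $S$ is
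$$\mathrm{err}(S)=\Pr\nolimits_{\mathbf x}(\kappa(\mathbf x^S)\ne c).$$
The set $S$ is *$\delta$-relevant* if $\mathrm{err}(S)\le\eta$, where $\eta=1-\delta$.

For independent features, $1-\mathrm{err}(S)$ is the precision $\Pr(\kappa(\mathbf x)=c\mid \mathbf x_S=\mathbf v_S)$. We then recover the $\delta$-relevant sets of [21] and the C$\delta$-relevant sets of [14]. For dependent features, the definition is the usual interventional one. All lower bounds use the uniform distribution.

A *PI-explanation* is a minimal $S$ with $\kappa(\mathbf x^S)=c$ for all $\mathbf x$. A set is *I$\eta$-relevant* [14] if $\Pr(\kappa(\mathbf x)\ne c,\ \mathbf x_S=\mathbf v_S)\le\eta$. We write $\log$ for the binary logarithm. Numerical inputs are rational.

**Decision trees & ensembles.** Each edge of a DT carries a literal $x_i\in E$, and each point follows exactly one path. The *conflict set* of a path consists of the features $i$ for which $v_i$ falsifies a literal of the path.

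An ensemble consists of trees with weights $\lambda_1,\dots,\lambda_t\ge0$ that sum to 1. Let $I_a(\mathbf x)$ be the conflict set of the path that $\mathbf x$ follows in tree $a$. Let $\mathrm{dist}(\mathbf x,\mathbf x')$ be the total weight of the trees in which $\mathbf x$ and $\mathbf x'$ follow different paths. A *score* is a function $\sigma:\mathbb F\to\mathbb R$ such that
$$\kappa(\mathbf x)\ne c\ \Rightarrow\ \sigma(\mathbf x)\le0,\qquad |\sigma(\mathbf x)-\sigma(\mathbf x')|\le \mathrm{dist}(\mathbf x,\mathbf x'). \tag{1}$$
The standard models have natural scores.

- For one DT, $\sigma$ is the indicator of class $c$.
- For a random forest, $\sigma$ is half the difference between the vote share of $c$ and that of its best competitor.
- For boosted trees with two classes, $\sigma$ is the additive score in favor of $c$, divided by the sum of the ranges of the trees. The weights are proportional to these ranges.

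For a margin $\rho\in(0,1]$, put $\mathrm{err}_\rho(S)=\Pr(\sigma(\mathbf x^S)<\rho)$. For one DT, $\mathrm{err}_1=\mathrm{err}$. Throughout, $L\ge2$ is the total number of leaves, $d$ is the largest depth, and
$$\ell=\min\{\ln L,\ d\}.$$

**Running example.**

**Example 1.** Take uniform boolean features $y_1,y_2,z_1,\dots,z_n$ with $n\ge 8$, and let $\mathbf v$ be all ones. The class is 0 if some $y_i$ is 0, or if the first zero among the $z_j$ is directly followed by five more zeros. Otherwise the class is 1. A DT with $O(n)$ leaves computes this function.

A PI-explanation must contain $Y=\{y_1,y_2\}$ and meet every window of six consecutive $z_j$. Hence it has more than $n/6$ features. The error is not monotone, since adding $z_1$ to $Y\cup\{z_2\}$ doubles it.

## 3 Stable Relevant Sets

A joint probability can be small merely because $\mathbf x_S=\mathbf v_S$ is unlikely. With uniform boolean features, any $\lceil\log(1/\eta)\rceil$ features are I$\eta$-relevant for every classifier, even when their precision is close to 0. This section identifies the most permissive monotone definition that does guarantee precision.

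**Definition 1 (Stable set, cf. [22]).** A set $S$ is *$(\eta,r)$-stable* if $\mathrm{err}(S\cup T)\le\eta$ for every $T\subseteq\mathcal F$ with $|T|\le r$. It is *$\eta$-stable* if this holds for every $T$. It is stable *with margin $\rho$* if the condition holds with $\mathrm{err}_\rho$ in place of $\mathrm{err}$.

Call a predicate on sets of features *sound* if it implies $\delta$-relevance, and *monotone* if it is preserved by taking supersets.

**Proposition 1.** *The predicate of $\eta$-stability is sound and monotone, and every sound monotone predicate implies it. For independent features with $\Pr(\mathbf x=\mathbf v)>0$, a set is $\eta$-stable iff it is I$\eta$-relevant under each of the distributions $\Pr(\,\cdot\mid\mathbf x_T=\mathbf v_T)$, $T\subseteq\mathcal F$.*

*Proof.* Soundness and monotonicity hold by definition. If a sound monotone predicate accepts $S$, it accepts all supersets of $S$, so these are all $\delta$-relevant. For the last claim,
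$$\Pr(\kappa(\mathbf x)\ne c,\ \mathbf x_S=\mathbf v_S\mid \mathbf x_T=\mathbf v_T)=\mathrm{err}(S\cup T)\cdot\Pr(\mathbf x_S=\mathbf v_S\mid\mathbf x_T=\mathbf v_T).$$
The last factor is at most 1, and it equals 1 when $T\supseteq S$. ∎

Every PI-explanation is $0$-stable, but stable sets can be far smaller.

**Example 2.** In the running example, fix any superset of $Y$. Given the position of the first zero, the next five features are all zero with probability at most $1/32$. So the two features of $Y$ form a $1/32$-stable set.

Stability cannot be plugged into the deletion algorithm of [14], because it is hard to test. Indeed, after exchanging the two classes, [15, Theorem 2] shows that deciding whether the empty set is stable for a DT is quasi-NP-hard. The next section competes with stable sets without ever recognizing one.

## 4 Duality Results for Stable Sets

A PI-explanation of a DT hits the conflict set of every path with a wrong prediction. This is a case of the duality between abductive and contrastive explanations [11]. A stable set may miss any particular conflict set. Nevertheless, each imprecise set $T$ defines a distribution on conflict sets that a stable set must hit often.

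**Definition 2 (Blame).** If $\mathrm{err}(T)>0$, the *blame* of feature $i$ at $T$ is
$$g_i(T)=\mathbb E\Big[\sum\nolimits_a\lambda_a\,\mathbf 1[i\in I_a(\mathbf x^T)]\ \Big|\ \kappa(\mathbf x^T)\ne c\Big]\in[0,1].$$

**Proposition 2.** *For all $S,T\subseteq\mathcal F$ with $\mathrm{err}(T)>0$,*
$$\sum_{i\in S}g_i(T)\ \ge\ \rho\Big(1-\frac{\mathrm{err}_\rho(S\cup T)}{\mathrm{err}(T)}\Big). \tag{2}$$

*Proof.* Let $\mathbf z=\mathbf x^T$ and $\mathbf z'=\mathbf x^{S\cup T}$. Suppose that $S\cap I_a(\mathbf z)=\emptyset$. Then $\mathbf z'$ follows the same path as $\mathbf z$ in tree $a$, because $\mathbf v$ satisfies the literals on features of $S$ and the other features are unchanged. By (1),
$$\sigma(\mathbf z')-\sigma(\mathbf z)\le \mathrm{dist}(\mathbf z,\mathbf z')\le\sum\nolimits_a\lambda_a\,|S\cap I_a(\mathbf z)|.$$
The right side is always nonnegative. It is at least $\rho$ whenever $\kappa(\mathbf z)\ne c$ and $\sigma(\mathbf z')\ge\rho$, an event of probability at least $\mathrm{err}(T)-\mathrm{err}_\rho(S\cup T)$. Taking its expectation conditioned on $\kappa(\mathbf z)\ne c$ gives (2). ∎

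Each failed candidate thus yields a linear inequality that all stable sets satisfy. Candidates come from the following standard construction. For weights $w_i>0$, write $w(I)=\sum_{i\in I}w_i$.

**Proposition 3.** *Given $w$ and $\tau\in(0,1)$, one can find in polynomial time a set of at most $\lceil\ell/\tau\rceil$ features that hits every conflict set $I$ with $w(I)\ge\tau w(\mathcal F)$.*

*Proof.* Call such conflict sets heavy. A feature drawn in proportion to $w$ lies in each heavy set with probability at least $\tau$. Hence some feature hits a $\tau$ fraction of any family of heavy sets. After $j=\lceil\ln L/\tau\rceil$ greedy choices, at most $L(1-\tau)^j<1$ heavy sets remain.

Alternatively, take all features of weight at least $\tau w(\mathcal F)/d$. There are at most $d/\tau$ of them, and every heavy set contains one. ∎

---

**Algorithm 1.** Finding a $\delta$-relevant set or a dual certificate

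**Input:** classifier, instance $\mathbf v$, error $\eta=1-\delta$, integer $k\ge1$, slack $\gamma\in(0,1]$, margin $\rho\in(0,1]$

1. Set $\tau\gets\gamma\rho/(2k)$, $J\gets\lceil 3\ln m/\tau\rceil$, and $w_i\gets1$ for all $i\in\mathcal F$.
2. For $j=1,\dots,J$:
   - let $T_j$ be the set given by Proposition 3 for $w$ and $\tau$;
   - if $\mathrm{err}(T_j)\le\eta$, return $T_j$;
   - otherwise set $w_i\gets w_i\,(1+g_i(T_j))$ for all $i\in\mathcal F$.
3. Return the certificate $(T_1,\dots,T_J)$.

---

Each candidate is built from scratch, so a harmful feature chosen in one round is not carried over to the next.

**Proposition 4 (Duality).** *Let $B=\lceil 2k\ell/(\gamma\rho)\rceil$. Algorithm 1 returns one of the following:*

1. *a $\delta$-relevant set of size at most $B$;*
2. *sets $T_1,\dots,T_J$, each of size at most $B$ and of error greater than $\eta$, such that*
$$\frac1J\sum_{j=1}^J g_i(T_j)<\frac{\gamma\rho}{k}\qquad\text{for all } i\in\mathcal F. \tag{3}$$

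*In the second case, no set of at most $k$ features is $((1-\gamma)\eta,B)$-stable with margin $\rho$.*

*Proof.* Proposition 3 gives $|T_j|\le B$. Suppose that no candidate is returned. Then $\mathrm{err}(T_j)>\eta\ge0$ for every $j$, so all blames are defined.

Consider round $j$. The point $\mathbf x^{T_j}$ agrees with $\mathbf v$ on $T_j$, so each set $I_a(\mathbf x^{T_j})$ is disjoint from $T_j$. By the choice of $T_j$, each such set has weight below $\tau w(\mathcal F)$. Averaging gives
$$\sum\nolimits_i w_i\,g_i(T_j)\le\tau w(\mathcal F).$$
The total weight therefore grows by a factor of at most $1+\tau$ per round. Since $1+g\ge2^g$ on $[0,1]$, the final weights satisfy
$$2^{\sum_j g_i(T_j)}\le w_i\le m\,e^{\tau J}\le e^{4\tau J/3}.$$
The average blame of $i$ is thus at most $4\tau/(3\ln2)<2\tau=\gamma\rho/k$, which is (3).

Now let $S$ be $((1-\gamma)\eta,B)$-stable with margin $\rho$. For every $j$,
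$$\mathrm{err}_\rho(S\cup T_j)\le(1-\gamma)\eta\le(1-\gamma)\,\mathrm{err}(T_j).$$
By (2), $\sum_{i\in S}g_i(T_j)\ge\gamma\rho$. Averaging over $j$ and using (3) gives $|S|>k$. ∎

## 5 Algorithms for DTs & Other Classifiers

It remains to compute errors and blames. The value of $k$ need not be known. One runs Algorithm 1 for $k=1,\dots,m$ and outputs the first relevant set found, or $\mathcal F$ if there is none.

**Decision trees.**

**Proposition 5.** *Consider a DT, a product distribution, $\delta\in[0,1]$ and $\gamma\in(0,1]$. A deterministic algorithm, running in time polynomial in the input size and $1/\gamma$, outputs a $\delta$-relevant set $S$ with the following property. For every $k\ge1$ and $B=\lceil2k\ell/\gamma\rceil$, if some set of at most $k$ features is $((1-\gamma)\eta,B)$-stable, then $|S|\le B$.*

*Proof.* Apply Proposition 4 with $\rho=1$. For a path $Q$, let $E_{Q,i}$ be the set of values of feature $i$ that $Q$ allows. The probability that $\mathbf x^T$ follows $Q$ is 0 if $T$ hits the conflict set of $Q$. Otherwise it is $\prod_{i\notin T}\Pr(x_i\in E_{Q,i})$.

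Summing over the paths with a wrong prediction gives $\mathrm{err}(T)$. Summing over those whose conflict set also contains $i$ gives $g_i(T)\,\mathrm{err}(T)$. These numbers have polynomial bit length, independently of the weights. Each weight is a product of at most $J$ factors $1+g_i(T)$, so it has polynomial bit length too. ∎

For given $k$ there are $O(k\log m/\gamma)$ rounds, each using $O(mL)$ arithmetic operations. By Proposition 1, the size of the output is within a factor $O(\log L/\gamma)$ of the optimum of *every* monotone predicate that guarantees error $(1-\gamma)\eta$. (If that optimum is 0, it suffices to test the empty set first.) The predicate need not be efficiently decidable.

**Example 3.** In the running example, take $\delta=0.95$ and $\gamma=3/8$, so that $(1-\gamma)\eta=1/32$. By Example 2, the algorithm finds a $0.95$-relevant set of size $O(\log n)$. Every PI-explanation has size $\Omega(n)$.

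**Tree ensembles.** For one balanced tree, the path of $\mathbf v$ already has length $O(\log L)$, so Proposition 5 matters for deep paths. For ensembles, the paths of $\mathbf v$ may together involve all features even if each tree is shallow. The next bound depends at most logarithmically on the number of trees, and it requires neither model counting nor an NP oracle.

**Proposition 6.** *Consider an ensemble with a score, a distribution that can be sampled, and $\eta,\gamma,\rho,\xi\in(0,1]$. A randomized algorithm, running in time polynomial in the input size, $1/(\eta\gamma\rho)$ and $\log(1/\xi)$, outputs a set $S$ such that, with probability at least $1-\xi$:*

1. *$S$ is $\delta$-relevant;*
2. *for every $k\ge1$ and $B=\lceil6k\ell/(\gamma\rho)\rceil$, if some set of at most $k$ features is $((1-\gamma)\eta,B)$-stable with margin $\rho$, then $|S|\le B$.*

*Proof.* Draw $N=\lceil18(m+1+\ln(1/\xi))/(\gamma^2\eta)\rceil$ independent points. Let $\widehat{\mathrm{err}}$ and $\widehat{\mathrm{err}}_\rho$ be the errors when $\mathbf x$ is uniform on this sample. For a fixed $T$, the Chernoff and Bernstein inequalities show that each of the implications
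$$\mathrm{err}(T)>\eta\ \Rightarrow\ \widehat{\mathrm{err}}(T)>(1-\gamma/3)\eta,$$
$$\mathrm{err}_\rho(T)\le(1-\gamma)\eta\ \Rightarrow\ \widehat{\mathrm{err}}_\rho(T)\le(1-2\gamma/3)\eta$$
fails with probability at most $e^{-N\gamma^2\eta/18}$. Hence, with probability at least $1-\xi$, both hold for all $2^m$ sets $T$.

Section 4 makes no assumption on the distribution. We may therefore run the algorithm on the sample, with error $\eta'=(1-\gamma/3)\eta$ and slack $\gamma/3$. Errors and blames are computed by evaluating the trees on $N$ points. The first implication gives claim 1. Since $(1-2\gamma/3)\eta\le(1-\gamma/3)\eta'$, the second implication and Proposition 4 give claim 2. ∎

For monotone scores, no stability assumption is needed.

**Proposition 7.** *Suppose that the features are boolean and $\sigma$ is nondecreasing in each of them. Then the size bounds of Propositions 5 and 6 can be achieved whenever some set $S$ of at most $k$ features has $\mathrm{err}_\rho(S)\le(1-\gamma)\eta$.*

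*Proof.* Let $U=\{i:v_i=1\}$ and $S'=S\cap U$. For $T\subseteq U$ we have $\mathbf x^{S'\cup T}\ge\mathbf x^S$ coordinatewise, so $\mathrm{err}_\rho(S'\cup T)\le\mathrm{err}_\rho(S)$. Run the algorithm with every conflict set and every candidate intersected with $U$. The blames of features in $U$ keep their meaning, and the proof of Proposition 4 applies to $S'$. ∎

**Arbitrary classifiers on datasets.** Suppose now that the distribution is an explicit list of $N\ge2$ points with positive probabilities, including $\mathbf v$. Define relevance and stability through the conditional error $e(S)=\Pr(\kappa(\mathbf x)\ne c\mid\mathbf x_S=\mathbf v_S)$, as in [3].

**Proposition 8.** *In this setting, Proposition 5 holds with $\ell=\ln N$ for every classifier that can be evaluated in polynomial time.*

*Proof.* Use the $N$ conflict sets $\Delta(\mathbf x)=\{i:x_i\ne v_i\}$, and put
$$g_i(T)=\Pr(i\in\Delta(\mathbf x)\mid\kappa(\mathbf x)\ne c,\ \mathbf x_T=\mathbf v_T).$$
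The vector of blames is again an average of indicators of conflict sets disjoint from $T$. Moreover,
$$\sum_{i\in S}g_i(T)\ge1-\frac{\Pr(\kappa(\mathbf x)\ne c,\ \mathbf x_{S\cup T}=\mathbf v_{S\cup T})}{\Pr(\kappa(\mathbf x)\ne c,\ \mathbf x_T=\mathbf v_T)}\ge1-\frac{e(S\cup T)}{e(T)}.$$
These two facts and the greedy part of Proposition 3 are all that the proof of Proposition 4 uses. ∎

## 6 Hardness Results

Proposition 5 assumes a radius of order $k\log L$, loses a factor of order $\log L$, needs a slack, and inspects the tree. This section shows that each of these is necessary.

**Radius & size.**

**Proposition 9.** *Fix $\varepsilon\in(0,1/2)$, and consider DTs over uniform boolean features, given with an instance and an integer $k\ge1$. Unless SAT can be solved in quasi-polynomial time, neither of the following problems can be solved in quasi-polynomial time.*

**(a)** *Distinguish between:*

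- *there is a PI-explanation of size at most $k$;*
- *no $\varepsilon$-relevant set has size at most $k(\log L)^{1-\varepsilon}$.*

**(b)** *For $k\le m^\varepsilon$, distinguish between:*

- *there is an $(\varepsilon,\,k(\log L)^{1-\varepsilon})$-stable set of size at most $k$;*
- *every $\varepsilon$-relevant set has size at least $m-m^\varepsilon$.*

For fixed $\delta,\gamma\in(0,1)$, take $\varepsilon\le\min\{\delta,(1-\gamma)\eta\}$. Part (a) shows that the ratio in Proposition 5 is optimal up to a factor $(\log L)^{o(1)}$. Part (b) gives the threshold. Lowering the radius from $O(k\log L)$ to $k(\log L)^{1-\varepsilon}$ raises the achievable size from $O(k\log L)$ to almost $m$. The theorem of [15] is the analogue of (b) with radius 0.

**Slack.**

**Proposition 10.** *Assume the Exponential Time Hypothesis (ETH) [12] and fix $C$. For DTs over finite domains, no polynomial-time algorithm distinguishes inputs with a $1/2$-stable set of size $k$ from inputs with no $1/2$-relevant set of size at most $k(\log L)^C$.*

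**Model-agnostic explainers.** The experiments of [14] compare an algorithm that reads the tree with Anchor, which only queries it. For the guarantee studied here, there is an unconditional separation between these two kinds of access.

**Proposition 11.** *Fix $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. For each $k$ there is a random DT of size $k^{O(C)}$, over a fixed finite feature space and with a fixed instance, such that as $k\to\infty$:*

1. *with probability $1-o(1)$, some set of at most $k$ features is $\varepsilon$-stable;*
2. *any randomized algorithm that accesses $\kappa$ only through at most $2^k$ evaluations outputs an $\varepsilon$-relevant set of size at most $k^C$ with probability $o(1)$.*

Whenever claim 1 holds, Proposition 5 finds a $(1-2\varepsilon)$-relevant set of size $O(k\log k)$ in time polynomial in $k$.

## 7 Conclusions

Non-monotonicity was proposed in [14] as the reason why $\delta$-relevant sets are hard to compute. This paper makes that explanation quantitative. If an explanation of size $k$ stays precise within radius $O(k\log L)$, then an explanation of size $O(k\log L)$ with guaranteed precision can be found efficiently. With a slightly smaller radius, essentially nothing can be guaranteed. The algorithm also applies to tree ensembles, for which smallest exact explanations are hard for the second level of the polynomial hierarchy [4].

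The sets returned are $\delta$-relevant, but they need not be stable themselves. The optimal dependence on the slack and on the margin remains open, and the practical performance of the algorithm has not been evaluated.

## Supplementary Material

### Proofs

**Results used.** The proofs rely on three published theorems.

**(F1)** [8] For every integer $q\ge3$, prime $p\ge q$ and $\xi>0$, the following is NP-hard. Given a weighted system of $q$-ary constraints over an alphabet of size $p$, distinguish value at least $1-\xi$ from value at most $p^{2-q}+\xi$. This is Chan's theorem for the pairwise independent subgroup $\{(u+iu')_{i=1}^q:u,u'\in\mathbb Z_p\}$.

**(F2)** [10] For all $h\ge2b$ there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^h\times[D]\to\{0,1\}^b$, with $D=h^{O(1)}$, that has the following property. If the first argument is uniform on any set of at least $2^{2b}$ strings, and the second is uniform and independent, then the output is within statistical distance $1/10$ of uniform.

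**(F3)** [17] Under ETH, there is a constant $c_0>0$ for which no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which any $k$ vertices span at most $n^{-1/(\log\log n)^{c_0}}\binom k2$ edges.

**Monotone tests.** A *test system* consists of a finite set $U$ with positive integer weights $\omega$, and a list of $2^b$ tests. A test is a predicate on subsets of $U$. Its *arity* is the number of elements on which it depends. The *density* of $A\subseteq U$ is $\mu(A)=\omega(A)/\omega(U)$. We require $\omega(U)$ to be a power of two.

The first step produces monotone tests whose gap in density is almost as large as their arity.

**Proposition 12.** *Fix an integer $q\ge6$. A quasi-polynomial reduction maps each SAT formula to numbers $n,P$ and a system of monotone tests. Here $n$ is polynomial in the size of the formula and may be assumed large, and*
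$$\log^{3q}n\le P\le(\log n)^{O_q(1)},\qquad \log n\le b\le P^{1/q},\qquad P\le\omega(U)\le2^{P^{1/q}}.$$
*All tests have arity at most $P^{1+1/q}$. Furthermore:*

- *if the formula is satisfiable, some set of density at most $1/P$ passes all tests;*
- *otherwise, every set of density at most $P^{-4/q}$ passes at most a quarter of the tests.*

*Proof.* Let $p\ge2^{3q}$ be a prime that is sufficiently large in terms of $q$. Apply (F1) with small $\xi$, then round the weights and repeat constraints. This gives an unweighted list of $n$ constraints, with $n$ a power of two, whose value is either at least $1-1/p$ or at most $2p^{2-q}$.

*The base system.* The set $U_1$ contains:

- a *label* $(z,s)$ for each occurring variable $z$ and each symbol $s$, with weight equal to the number of occurrences of $z$;
- an *escape* element of weight $qp$ for each constraint;
- if needed, a dummy element that raises the total weight from $2nqp$ to a power of two below $4nqp$.

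A set $A$ passes the *basic test* of a constraint if it contains the escape element of that constraint, or all labels of some assignment that satisfies it. This test is monotone and has arity at most $qp+1$.

In the satisfiable case, take the labels of a best assignment and the escapes of the constraints it violates. This set passes all basic tests. Its weight is at most $2nq$, so its density is at most $1/p$.

In the other case, let $\mu(A)\le\beta_1:=p^{-4/q}$, and put $\theta=p^{1-3/q}$. At most a fraction $4\beta_1$ of the constraints have their escape in $A$. The variables of a constraint have on average at most $4\beta_1qp$ labels in $A$ altogether. Hence at most a fraction $4qp^{-1/q}$ of the constraints have more than $\theta$ such labels.

Now assign to each variable a uniformly random one of its labels in $A$, or any symbol if it has none. Each remaining constraint whose basic test is passed is satisfied with probability at least $\theta^{-q}=p^{3-q}$. Such constraints therefore form a fraction of at most $2/p$. Altogether, for large $p$, the set $A$ passes at most half of the basic tests.

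Let $\Gamma_1$ consist of the conjunctions of all $j$-tuples of basic tests, where $j=\lceil3\log p\rceil$. It has $b_1=j\log n$ and arity at most $a=j(qp+1)$. For large $p$ we have $2a\le p^{1+1/q}$, and the fraction of tests passed by $A$ is at most $p^{-3}\le\zeta:=1/(4a^2)$.

*The product.* Given $\Gamma_t$ on $U_t$, define $\Gamma_{t+1}$ on $U_1\times U_t$ with product weights. For a subset $A$, write $A_u=\{u':(u,u')\in A\}$. A *half-test* is a pair $(\varphi,\psi)\in\Gamma_1\times\Gamma_t$. The set $A$ passes it if $\{u: A_u\text{ passes }\psi\}$ passes $\varphi$. The tests of $\Gamma_{t+1}$ are the conjunctions of all ordered pairs of half-tests.

By induction, the tests of $\Gamma_t$ are monotone and have arity at most $(2a)^t$. Also $b_{t+1}=2(b_1+b_t)$, so $b_t\le2^{t+1}b_1$. In the satisfiable case, the $t$-th power of the set found above has density at most $p^{-t}$ and passes all tests.

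In the other case, we claim that every set of density at most $\beta_1^t$ passes at most a fraction $\zeta$ of $\Gamma_t$. Assume this for $t$, and let $\mu(A)\le\beta_1^{t+1}$. The set $H=\{u:\mu(A_u)>\beta_1^t\}$ has density at most $\beta_1$. If $A$ passes $(\varphi,\psi)$, then by monotonicity either $H$ passes $\varphi$, or $A_u$ passes $\psi$ for one of the at most $a$ elements $u\notin H$ that $\varphi$ reads. So $A$ passes a random half-test with probability at most $\zeta+a\zeta\le2a\zeta$. It passes a random test with probability at most $4a^2\zeta^2=\zeta$, which proves the claim.

Finally, take $t=\lceil\log\log n\rceil$ and $P=p^t$. Then $P^{1/q}\ge\log^3n$, whereas $b_t$ and $\log\omega(U_t)$ are $O_q(\log^2n)$. The stated bounds follow for large $n$. ∎

**Proof of Proposition 9.** Apply Proposition 12 with $q$ sufficiently large in terms of $\varepsilon$, and put $\beta=P^{-4/q}$. In the satisfiable case, let $A^*$ be a set of density at most $1/P$ that passes all tests. Constants hidden in $O(1/q)$ are absolute, and $o(1)$ refers to $n\to\infty$.

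*The tests.* For (a), use the tests as they are.

For (b), let $s=\lceil2/\beta\rceil\le3/\beta$. A new test consists of an old test and $s$ elements drawn independently from $\mu$. A set passes it if it passes the old test and contains none of these elements. Each element is drawn using $\log\omega(U)$ random bits, so the new tests again form a list whose length is a power of two. They have two properties.

- **(B1)** In the unsatisfiable case, *every* set passes at most a quarter of the new tests. For density at most $\beta$, this follows from Proposition 12. For larger density, it follows from $(1-\beta)^s\le e^{-2}<1/4$.
- **(B2)** In the satisfiable case, every $A\supseteq A^*$ with $\mu(A)\le\beta/12$ fails at most a fraction $s\beta/12\le1/4$ of the new tests.

In either variant, let $2^b$ now be the number of tests and let $a$ bound their arity. Then $\log n\le b\le P^{O(1/q)}$ and $1\le a\le P^{1+O(1/q)}$.

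*The features.* The instance is all ones, and $c=1$. Each $u\in U$ receives a block of $2b\,\omega(u)$ features, so there are $Z=2b\,\omega(U)$ block features. Let $\mathrm{On}(\mathbf x)$ be the set of elements whose block is all ones.

There are also $3b$ rows, each of $W=Z+b$ features. If every row contains a zero, the positions of the first zeros form an *address* $y\in[W]^{3b}$. Otherwise there is an *overflow*. Encode addresses with $h=3b\lceil\log W\rceil$ bits. Using (F2), assign to $y$ the tests numbered $\mathrm{Ext}(y,1),\dots,\mathrm{Ext}(y,D)$. Here $D\le P^{O(1/q)}$.

*The tree.* The tree reads the rows in order, each up to its first zero, and stops reading rows at an overflow. At an address $y$, it reads the at most $aD$ blocks on which the tests of $y$ depend, each up to its first zero. It predicts 1 iff $\mathrm{On}(\mathbf x)$ passes more than half of these tests. So far, the numbers of leaves and of features are both at most
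$$\Lambda=(W+1)^{3b}(Z+1)^{aD},\qquad\text{where }\log\Lambda\le P^{1+O(1/q)}.$$

For (a), every overflow predicts 1. For (b), an overflow in the first row leads to the conjunction of $N=\Lambda^{\lceil2/\varepsilon\rceil}$ new *padding* features, and every other overflow predicts 0. In both variants $\kappa(\mathbf v)=1$, the tree is built in quasi-polynomial time, and $\log L\le P^{1+O(1/q)}$ for large $n$.

Set $k=\lfloor Z/P\rfloor\ge1$ and $R=ZP^{-5/q}$. By the choice of $q$, for large $n$,
$$k\le k(\log L)^{1-\varepsilon}\le kP^{1-5/q}\le R\le Z/2.$$
In variant (b) we also have $k\le\Lambda\le m^\varepsilon$.

*Three estimates.* Fix any set $S$ of features and consider the random point $\mathbf x^S$. Its rows are independent of its blocks.

**(E1)** *Let $\mathcal Y$ contain at most a quarter of the tests. The probability of reaching an address with at least half of its tests in $\mathcal Y$ is at most $2^{-b}$.*

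Since $1/2>1/4+1/10$, (F2) shows that there are fewer than $2^{2b}$ such addresses. Each address requires one specified feature in every row to be zero. So it has probability at most $2^{-3b}$, whatever $S$ is.

**(E2)** *If $|S|\le2R$, an overflow has probability $o(1)$.*

Every row has at least $b$ features outside $S$, so this probability is at most $3b\,2^{-b}$.

**(E3)** *If $|S|\le2R$, then $\mu(\mathrm{On}(\mathbf x^S))\le\beta/12$ with probability $1-o(1)$.*

The elements with at least half of their block in $S$ have total density at most $2|S|/Z\le4P^{-5/q}$. Any other element is on with probability at most $2^{-b}\le1/n$. The expected density is therefore $o(\beta)$, and Markov's inequality applies.

In the satisfiable case, let $S^*$ be the union of the blocks of $A^*$. Then $|S^*|\le k$.

*Part (a).* In the satisfiable case, every point that agrees with $\mathbf v$ on $S^*$ has $\mathrm{On}\supseteq A^*$, and so passes all tests. Overflows also predict 1. Hence $S^*$ contains a PI-explanation.

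In the unsatisfiable case, let $|S|\le R$. Condition on the blocks. If $\mu(\mathrm{On})\le\beta$, apply (E1) to the set of tests that are passed. Together with (E2) and (E3), this bounds the precision of $S$ by $2^{-b}+o(1)<\varepsilon$.

*Part (b).* In the satisfiable case, let $S=S^*\cup T$ with $|T|\le R$. Then $\mathrm{On}\supseteq A^*$. Condition on the blocks. If $\mu(\mathrm{On})\le\beta/12$, then (B2) allows us to apply (E1) to the set of tests that are failed. Together with (E2) and (E3), this gives $\mathrm{err}(S)=o(1)$, uniformly in $T$. So $S^*$ is $(\varepsilon,R)$-stable.

In the unsatisfiable case, let $S$ be arbitrary, and let $f$ be the number of padding features outside $S$. By (B1) and (E1), the precision of $S$ is at most $2^{-b}+2^{-f}$. If $S$ is $\varepsilon$-relevant, then $f\le\log(2/\varepsilon)$ for large $n$. Since $m\le N+\Lambda$ and $m^\varepsilon\ge\Lambda^2$,
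$$|S|\ge N-f\ge m-\Lambda-\log(2/\varepsilon)\ge m-m^\varepsilon.\qquad∎$$

**Selectors.** The last two proofs use the all-zero instance and the following device. A *selector* consists of $W$ features with domain $\{0,\dots,M\}$. The tree reads them in order, and the first nonzero value is the *address*. If all are zero, which we again call an overflow, the tree predicts $c$.

For any fixed set $S$, an overflow has probability at most $2^{-(W-|S|)}$. Conditioned on no overflow, the address is uniform on $[M]$ and independent of all features outside the selector.

**Proof of Proposition 10.** Take an instance of (F3) with edge set $E$ and $k\ge2$. Put
$$\xi=n^{-1/(\log\log n)^{c_0}},\qquad g=\xi^{-1/2}/2,\qquad e_0=\tbinom k2.$$
We may assume that $|E|\ge e_0$ and that $n$ is large, so $1\le g\le\sqrt n$.

Use one feature with a domain of size $8n^2$ for each vertex, and a selector with $W=2n^2$ and $M=2|E|$. Each edge has one address, at which the tree predicts $c$ iff both endpoints have value 0. Of the remaining addresses, $|E|-e_0$ predict $c$, and $e_0$ predict another class. The tree has polynomial size, so $g\ge(\log L)^C$ for large $n$.

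If the graph has a $k$-clique, every superset of it has precision at least $((|E|-e_0)+e_0)/(2|E|)=1/2$. The clique is then $1/2$-stable.

Otherwise, let $|S|\le gk$. By averaging over $k$-subsets, after adding vertices if there are fewer than $k$, the vertices in $S$ span at most $\xi g^2k^2/2=k^2/8\le e_0/2$ edges. Hence the precision of $S$ is at most
$$\frac12-\frac{e_0}{4|E|}+\frac1{8n^2}+2^{-n^2}<\frac12.\qquad∎$$

**Proof of Proposition 11.** Let $n=k^{C+3}$. Use features $y_1,\dots,y_n$ with domain $\{0,\dots,n-1\}$, and a selector with $W=n$ and $M=n^2$. Choose a list $K$ of $k$ indices. For each address $e$, choose a list $A_e$ of $k^2$ indices and a list $H_e$ of $k$ indices. All indices are independent and uniform in $[n]$.

At address $e$, the tree predicts $c$ iff at least one of the following holds:

- **(i)** $y_i=0$ for some $i\in A_e$;
- **(ii)** $y_i\ne0$ for all $i\in H_e$, and $y_i=0$ for all $i\in K$.

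At each address, the tree reads $A_e$, $H_e$ and $K$ in turn and stops as soon as the outcome is determined. Its size is therefore $k^{O(C)}$.

*Properties of the lists.* Let $Y\subseteq[n]$ have size $\alpha n$. The event $A_e\cap Y\neq\emptyset$ has probability at most $k^2\alpha$. The event that $A_e\cap Y=\emptyset$ and $H_e\cap Y\ne\emptyset$ has probability at most $(1-\alpha)^{k^2}k\alpha\le1/k$.

By Hoeffding's inequality, the following holds with probability at least $1-2^{n+1}e^{-2n^2/k^2}=1-o(1)$. For every $Y$ and both events, the fraction of addresses at which the event occurs exceeds its bound by at most $1/k$. Call the lists *good* in this case.

*Claim 1.* Let the lists be good, and let $S$ contain the features indexed by $K$. Write $Y$ for the indices of the $y$-features in $S$. A wrong prediction at $e$ requires $A_e\cap Y=\emptyset$, and $y_i=0$ for some $i\in H_e$. Hence $\mathrm{err}(S)\le2/k+k/n=o(1)$, so the features indexed by $K$ form an $\varepsilon$-stable set.

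*Claim 2.* Let the lists be good, let $|S|\le k^C$, and suppose that $S$ misses a feature indexed by $K$. Condition (i) then has probability at most $2/k+k^2/n$, and condition (ii) has probability at most $1/n$. An overflow has probability $o(1)$. So $S$ is not $\varepsilon$-relevant. It therefore suffices to show that an output of size at most $k^C$ contains all features indexed by $K$ with probability $o(1)$.

Let $\kappa_0$ be the classifier obtained by deleting condition (ii). Fix the coins of the algorithm and the lists $A_e$. This fixes its queries and its output $S_0$ when it is run on $\kappa_0$.

Consider one of these queries, with address $e$, in which a fraction $z$ of the $y$-features are zero. Over the choice of $K$ and $H_e$, condition (ii) holds at this query with probability $(1-z)^kz^k\le4^{-k}$. On queries with an overflow, $\kappa$ and $\kappa_0$ agree. Thus, with probability at least $1-2^{-k}$, the run on $\kappa$ is identical to the run on $\kappa_0$ and outputs $S_0$.

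Finally, $S_0$ does not depend on $K$. If $|S_0|\le k^C$, it contains all features indexed by $K$ with probability at most $(k^C/n)^k=o(1)$. ∎
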